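# Federated Learning from One Sample per Node: Exact Test Error and Benign Overfitting for Generalized Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaboration matters most when no node has enough data to learn alone. The existing exact analysis of least-squares Generalized Total Variation Minimization (GTVMin) assumes the opposite: a fixed number of nodes, each with more samples than the dimension $p$. We remove both restrictions for Gaussian regression. On an arbitrary weighted network, with as little as one sample per node and down to zero regularization, we determine the test error of every node. The accuracy is $p^{-1/2}$, up to powers of a logarithm and of the predicted noise amplification. We deduce a necessary and sufficient condition for benign overfitting: all nodes can interpolate noisy labels and still learn consistently exactly when one random walk is unlikely to visit the endpoint of another. Overfitting is benign on bounded-degree networks of isoperimetric dimension above two, doubles the prediction error on cycles, and produces multiple descent on hierarchical networks. We also show that no collaboration strength gives personalized models once $p$ is much larger than the local sample size times the mixing time.

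## 1 Introduction

In federated learning (FL), each of $N$ nodes fits a model with $p$ parameters to its own $n_i$ samples and borrows information from other nodes. When the nodes are phones or sensors, $n_i$ is typically far below $p$ and $N$ is very large. A model is then identifiable only through the network.

GTVMin couples the local models by penalizing their differences along the edges of a graph (SarcheshmehPour et al., 2023). Schnoor, Tiomoko and Jung (2026) asked how its test error depends on the graph, the penalty strength $\alpha$ and the differences between nodes. They gave an exact asymptotic answer for fixed $N$ and $n_i>p$. We answer the question in the data-poor regime, where the graph has a qualitatively different effect. Our contributions are the following.

- We prove a finite-sample formula for the test error of every node. It allows any $n_i\ge1$, the interpolation limit $\alpha\downarrow0$, and networks with up to $\exp(p^{c})$ nodes (Section 3.2).
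- We characterize benign overfitting by random walks, and the peaks of the test error by random spanning forests (Section 3.3).
- We prove a limit to personalization that holds for every $\alpha$ (Section 3.4).
- We compute the error on cycles, tori and hierarchical networks. On the last of these, strengthening edges between identical nodes can raise every node's error by an arbitrary factor (Section 4).

**Related work.** The closest work is Schnoor et al. (2026), who treat least-squares classification of Gaussian mixtures. Our fixed-point system is theirs, rescaled so that it survives at $\alpha=0$. Our labels follow a regression model, and we do not treat mixtures. Ashton and Sollich (2012) derived related equations heuristically for multi-task Gaussian processes. Tyagi (2025) gives upper bounds on the aggregate error of Laplacian-penalized estimation from few measurements per node. Cheng et al. (2023) obtain exact asymptotics for personalization around one global model.

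General tools do not directly give node-wise errors in our regime. Wagner et al. (2012) allow non-identically distributed samples but need a fixed ridge. The ridgeless theories of Hastie et al. (2022) and Cheng and Montanari (2024) concern i.i.d. samples. The multi-source asymptotics of Akhtiamov et al. (2024) concern a fixed number of large sources.

Bartlett et al. (2020) characterized benign overfitting through the feature covariance. Here it occurs with isotropic features and is caused by the graph. See Mallinar et al. (2022) for tempered and catastrophic overfitting, and Chen et al. (2021) for multiple descent. Random forests are linked to killed walks by Avena and Gaudillière (2018), and to scalar Laplacian smoothing by Pilavcı et al. (2021). Section 3.4 is a counterpart of the degeneracy of Laplacian learning with few labels (Nadler et al., 2009; Calder et al., 2020).

## 2 Setup and Assumptions

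Section 2.1 defines the estimator, Section 2.2 describes the regimes, and Section 2.3 states the data model.

### 2.1 Generalized Total Variation

Consider a connected graph on $N\ge2$ nodes with edge weights $A_{ij}$, weighted degrees $\deg_i$ and Laplacian $L$. Put $\mathbf L=L\otimes I_p$. Node $i$ holds $n_i\ge1$ samples, and $n_{\rm tot}=\sum_in_i$. Samples $(x_a,y_a)\in\mathbb R^p\times\mathbb R$ are indexed by $a$, and $j(a)$ is the node holding sample $a$. GTVMin computes

$$\hat w=\arg\min_{w\in\mathbb R^{Np}}\ \sum_{i=1}^N\frac1{2n_i}\sum_{a:\,j(a)=i}(y_a-x_a^\top w_i)^2+\alpha\,w^\top\mathbf Lw .$$

Let $E_j\in\mathbb R^{Np\times p}$ insert a vector into block $j$, and let $X$ have the columns $E_{j(a)}x_a$. With $r=\operatorname{diag}(2\alpha n_{j(a)})$, the optimality conditions are

$$\mathbf L\hat w=Xv,\qquad X^\top\hat w+rv=y .\tag{1}$$

### 2.2 The data-rich and data-poor regimes

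**Data-rich nodes.** If $n_i/p$ stays above one, every local loss is strongly convex. This bounds the inverse Hessian for all graphs and is the basis of the analysis of Schnoor et al.

**Data-poor nodes.** If $n_i<p$, no local loss is strongly convex. For $n_i=1$, the $Np\times Np$ Hessian contains only $N$ random rank-one terms.

**Interpolation.** If all $n_i<p$, we write $\alpha=0$ for the limit $\alpha\downarrow0$. It solves (1) with $r=0$, so it minimizes $w^\top\mathbf Lw$ among the models that fit every label exactly.

### 2.3 Data Model and Assumptions

**Assumption 1 (Gaussian data).** For a sample $a$ at node $j$,

$$x_a=\Sigma_j^{1/2}g_a,\qquad y_a=x_a^\top w_j^*+\xi_a,\qquad \xi_a=\sigma_jz_a,$$

where all $g_a\sim\mathcal N(0,I_p)$ and $z_a\sim\mathcal N(0,1)$ are independent. The covariances satisfy $s_1I\preceq\Sigma_j\preceq s_2I$ with $s_1>0$. We have $n_{\rm tot}>p$, and either $\alpha>0$ or all $n_i<p$.

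The true models $w_j^*$ and the noise levels $\sigma_j\ge0$ are arbitrary. System (1) is almost surely nonsingular, also after one sample is deleted. Indeed, a null vector $(u,v)$ satisfies $u^\top\mathbf Lu+v^\top rv=0$. So $u$ is constant across nodes and orthogonal to all samples, which gives $u=0$ and then $v=0$.

The excess test error of node $i$ is

$$\mathcal E_i=\|\Sigma_i^{1/2}(\hat w_i-w_i^*)\|^2 .$$

Its mean squared prediction error is $\sigma_i^2+\mathcal E_i$.

## 3 Theoretical Main Results

Section 3.1 defines the prediction and Section 3.2 states its accuracy. Sections 3.3 and 3.4 give the consequences for homogeneous and heterogeneous nodes. Proofs are in the appendices.

### 3.1 Preparations

Define $d\in(0,\infty)^N$ and $m_i=n_i/d_i$ by the fixed-point system

$$T=\big(\mathbf L+\operatorname{blockdiag}(m_i\Sigma_i)\big)^{-1},\qquad d_i=2\alpha n_i+\operatorname{tr}(\Sigma_iT_{ii}),\tag{2}$$

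and set

$$J_{ij}=\frac{n_j}{d_j^2}\operatorname{tr}(\Sigma_iT_{ij}\Sigma_jT_{ji}).$$

For $\alpha>0$, the substitution $1+\delta_i=d_i/(2\alpha n_i)$ gives the system and the matrix $J$ of Schnoor et al.

**Proposition 1 (Existence and stability).** *Under Assumption 1, system (2) has a unique solution. It is continuous in $\alpha$, and $J$ has spectral radius $\rho(J)<1$.*

The predicted mean model, squared bias and test error are

$$\bar w=T\operatorname{stack}\{m_i\Sigma_iw_i^*\},\qquad b_i=\|\Sigma_i^{1/2}(\bar w_i-w_i^*)\|^2,\qquad \bar{\mathcal E}_i=b_i+\sum_jJ_{ij}(\sigma_j^2+\bar{\mathcal E}_j).\tag{3}$$

Three scalars enter the error bound:

$$K=\max_i\big[(I-J)^{-1}\mathbf 1\big]_i,\qquad \tau=\max_i(\sigma_i^2+\bar{\mathcal E}_i),\qquad \ell=1+\log\Big(n_{\rm tot}\frac{d_{\max}}{d_{\min}}\Big).$$

The noise amplification $K$ is the value of $\tau$ when all true models agree and all $\sigma_i=1$.

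### 3.2 Test Error on an Arbitrary Network

**Theorem 2 (Node-wise test error).** *There are an absolute constant $k_0$ and a constant $C=C(s_1,s_2)$ with the following property. Suppose Assumption 1 holds and*

$$\varepsilon:=\frac{C(K\ell)^{k_0}}{\sqrt p}\le1 .$$

*Then, with probability at least $1-n_{\rm tot}^{-10}$, every node $i$ satisfies*

$$\Big|\sqrt{\mathcal E_i}-\sqrt{\bar{\mathcal E}_i}\Big|\le\varepsilon\sqrt\tau,\qquad \Big|\,\|\Sigma_i^{1/2}(\hat w_i-\bar w_i)\|-\sqrt{\bar{\mathcal E}_i-b_i}\,\Big|\le\varepsilon\sqrt\tau .$$

The prediction is therefore accurate unless it itself predicts a large noise amplification. No ridge, spectral gap, degree bound or minimum ratio $n_i/p$ is required. The network size enters only through $\ell$. For $\Sigma_i=I$ and $n_i<p$, Appendix D shows that

$$\ell\le C\log\big(n_{\rm tot}A_{\max}/A_{\min}\big)\tag{4}$$

for every $\alpha$, where $A_{\min}$ is the smallest edge weight. We have not optimized $k_0$.

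The proof has two main steps. First, after preconditioning by $T$ and $d$, system (1) is well conditioned although every local loss may be singular. We obtain this from an inequality for low-degree polynomials of the data. Second, a maximum principle turns this global estimate into a bound at each node.

### 3.3 Test Error: Homogeneous Case

From here on we isolate the effect of the graph.

**Assumption 2 (Isotropic data-poor networks).** Assumption 1 holds with $\Sigma_i=I$, a fixed $\sigma_i=\sigma>0$, and $n_i=n<p$. The graph, $n$ and $\alpha$ may vary as $p\to\infty$, subject to $\log(NA_{\max}/A_{\min})=p^{o(1)}$.

Now $T=G\otimes I_p$ with $G=(L+\operatorname{diag}m)^{-1}$. Consider a walk that stops at its current node $j$ with probability $m_j/(m_j+\deg_j)$, and otherwise moves to $k$ with probability $A_{jk}/\deg_j$. Started at $i$, it stops at $j$ with probability $S_{ij}=G_{ij}m_j$ and visits $j$ with probability $G_{ij}/G_{jj}$. Equations (2) and (3) give

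$$S_{jj}=\frac np(1-2\alpha m_j),\qquad J_{ij}=\frac pnS_{ij}^2,\qquad \bar w_i=\sum_jS_{ij}w_j^* .\tag{5}$$

In particular $S_{ij}\le S_{jj}\le n/p$, so

$$\theta:=\max_i\sum_jJ_{ij}\le1 .$$

At $\alpha=0$ the $i$th row sum equals $\sum_jS_{ij}G_{ij}/G_{jj}$. This is the probability that, of two independent walks from $i$, the second visits the node where the first stops.

Next, draw a rooted spanning forest with probability proportional to $\prod_{\rm edges}A_{ij}\prod_{\rm roots}m_i$. Let $\mathcal R_U$ count its roots in a set $U$ of nodes, and put

$$\phi=\min_{U\ne\emptyset}\frac{\operatorname{Var}\mathcal R_U}{\mathbb E\,\mathcal R_U}.$$

At $\alpha=0$, $\mathbb E\,\mathcal R_U$ is the number of samples in $U$ divided by $p$.

**Theorem 3 (Overfitting on networks).** *Under Assumption 2, let all $w_i^*$ be equal and let $\alpha=0$.*

1. *If $K\to K_\infty\in[1,\infty]$, then $\max_i\mathcal E_i\to\sigma^2(K_\infty-1)$ in probability.*
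2. *We have $1+\theta\le K\le(1-\theta)^{-1}$ and $\phi^{-1}\le K\le C\ell\,\phi^{-2}$.*
3. *Overfitting is benign, meaning $\max_i\mathcal E_i\to0$ in probability, if and only if $\theta\to0$.*

This theorem assumes no bound on $K$. Part 2 locates the peaks of the error: up to a square and a logarithm, they occur exactly when the number of roots in some set is nearly deterministic. Part 3 has a simple geometric sufficient condition.

**Corollary 4 (Dimension above two).** *Under Assumption 2, let the graphs have unit weights and bounded degrees. Suppose that, for fixed $\iota>0$ and $D>2$, at least $\iota|U|^{1-1/D}$ edges leave every set $U$ with $|U|\le N/2$. If $n\le p/2$ and $Nn\ge8p$, then for every $\alpha\ge0$,*

$$\theta\le C\Big[(n/p)^{1-2/D}+\frac p{Nn}\Big].$$

*If the true models are equal, $n/p\to0$ and $Nn/p\to\infty$, then $\max_i\mathcal E_i\to0$ in probability.*

### 3.4 Test Error: Heterogeneous Case

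By (5), the walk stops with probability at most $n/p$ per step, however small $\alpha$ is. This limits how local a model can be. Write $\operatorname{osc}(w)=\max_{i,j}\|w_i-w_j\|$. Let $t_{\rm mix}$ be the first time at which the laws of the unstopped lazy walk from any two nodes are within total variation $1/2$.

**Theorem 5 (Limit to personalization).** *Under Assumption 2, for every graph, all true models and every $\alpha\ge0$,*

$$\operatorname{osc}(\bar w)\le\frac{2n\,t_{\rm mix}}p\operatorname{osc}(w^*).$$

*On bounded-degree expanders with unit weights, suppose that $n\log N=o(p)$, $Nn/p\to\infty$ and $\operatorname{osc}(w^*)=O(1)$. Then $\operatorname{osc}(\hat w)\to0$ in probability for every deterministic choice of $\alpha$.*

For example, take two expanders of equal size with different true models, joined by a small fixed fraction of the edges. Pooling within each half is consistent. GTVMin nevertheless returns asymptotically the same model at all nodes, whatever $\alpha$ is.

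## 4 Examples

We work under Assumption 2 with equal true models and $\alpha=0$. On a vertex-transitive graph, uniqueness makes $m_i=m$ constant. Let $\lambda_l$ be the Laplacian eigenvalues and $\varphi_l=m/(m+\lambda_l)$. Then

$$\frac1N\sum_l\varphi_l=\frac np,\qquad \theta=\frac{\sum_l\varphi_l^2}{\sum_l\varphi_l},\qquad K=\frac1{1-\theta},\qquad \bar{\mathcal E}_i=\frac{\sigma^2\theta}{1-\theta}.$$

This has the form of the ridgeless kernel regression formula used by Mallinar et al. (2022), with kernel eigenvalues $1/\lambda_l$.

### 4.1 Cycles and Tori

On a cycle, the averages of $\varphi_l$ and $\varphi_l^2$ are $\sqrt{m/(m+4)}$ and $\sqrt m\,(m+2)/(m+4)^{3/2}$, up to $O(1/N)$. If $n/p\to c\in[0,1)$ and $Nn/p\to\infty$, then $\theta\to(1+c^2)/2$, and Theorem 2 gives

$$\mathcal E_i\to\sigma^2\,\frac{1+c^2}{1-c^2}.$$

For $c=0$, interpolation exactly doubles the prediction error.

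On a torus of side at least $p^2$, the averages equal the corresponding integrals up to $O(p^{-2})$. Let $n/p\to0$. In dimension two they are asymptotic to $m\log(1/m)/(4\pi)$ and $m/(4\pi)$, so $\mathcal E_i\sim\sigma^2/\log(p/n)$. In dimension three they have orders $m$ and $m^{3/2}$, so $\mathcal E_i$ has order $\sigma^2\sqrt{n/p}$. Theorem 2 resolves both rates even for $n=1$.

### 4.2 Hierarchical Networks

Take the hypercube $\{0,1\}^s$ with $s$ fixed, and give the edges in direction $k$ the weight $B^k$, where $B\ge4$. Its eigenvalues are $2\sum_{k\in I}B^k$ for $I\subseteq\{1,\dots,s\}$.

Let $n=2^{k}p/N$ with $1\le k<s$. The sum of $1-\varphi_l$ over the $2^k$ lowest eigenvalues then equals the sum of $\varphi_l$ over the others. The first sum is at most $2^k\cdot4B^k/m$ and the second at most $2^km/B^{k+1}$. Both are therefore at most $2^{k+1}/\sqrt B$, and

$$K=\frac{\sum_l\varphi_l}{\sum_l\varphi_l(1-\varphi_l)}\ge\frac{\sqrt B}4 .$$

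At $n=\tfrac32\,2^kp/N$, the $2^k$ lowest eigenvalues have $\varphi_l\to1$ as $B\to\infty$, the next $2^k$ have $\varphi_l\to1/2$, and the rest have $\varphi_l\to0$. Hence $K\to6$.

As a function of $n$, the error thus has at least $s-1$ arbitrarily high peaks. Each occurs when a tightly connected group holds exactly $p$ samples. Increasing $B$ only strengthens edges, so this is also a Braess-type paradox.

## A The Fixed Point and a Maximum Principle

Matrix norms are operator norms unless marked $F$, and $\|u\|_Z^2=u^\top Zu$. Constants $c,C$ may depend on $s_1,s_2$.

### A.1 Existence and stability

*Proof of Proposition 1.* With $m_i=e^{u_i}$, the solutions of (2) are the critical points of

$$\Psi(u)=\sum_in_i(u_i-2\alpha m_i)-\log\det\big(\mathbf L+\operatorname{blockdiag}(m_i\Sigma_i)\big).$$

As in Schnoor et al. (2026), the identity $T\operatorname{blockdiag}(m_j\Sigma_j)T=T-T\mathbf LT$ gives

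$$\sum_jm_j\operatorname{tr}(\Sigma_iT_{ij}\Sigma_jT_{ji})<\operatorname{tr}(\Sigma_iT_{ii}).\tag{6}$$

The inequality is strict because otherwise $\mathbf LTE_i=0$. All blocks of $TE_i$ would then be equal, and the equation at a node $j\ne i$ would force them to vanish.

The Hessian of $\Psi$ has entries

$$m_im_j\operatorname{tr}(\Sigma_iT_{ij}\Sigma_jT_{ji})-1_{\{i=j\}}\,m_i\big(2\alpha n_i+\operatorname{tr}\Sigma_iT_{ii}\big).$$

By (6) and diagonal dominance, it is negative definite everywhere.

Proper principal minors of $L$ are positive. Hence, for every nonempty $U$, the determinant in $\Psi$ is at least a positive constant times $\prod_{i\in U}m_i^p$. If some $u_i>0$, take $U=\{i:u_i>0\}$ to get

$$\Psi\le{\rm const}-\sum_{i\notin U}n_i|u_i|+\sum_{i\in U}\big((n_i-p)u_i-2\alpha n_ie^{u_i}\big).$$

Otherwise, let $U$ be one node maximizing $u_i$, which gives $\Psi\le{\rm const}-(1-p/n_{\rm tot})\sum_in_i|u_i|$. In both cases $\Psi\to-\infty$ as $\|u\|\to\infty$.

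So there is exactly one critical point, and it is continuous in $\alpha$ by the implicit function theorem. At that point (6) gives $Jd<d$ entrywise, so $\rho(J)<1$. ∎

### A.2 Maximum principle

The next lemma adapts the maximum principle in the concentration proof of Schnoor et al. (2026) so that it needs no strong convexity.

**Lemma 6.** *If $u_k^\top(\mathbf Lu)_k\le0$ for all $k$ outside a nonempty set $U$, then $\max_k\|u_k\|=\max_{k\in U}\|u_k\|$. Moreover,*

$$\|T_{ij}\|\le\|T_{jj}\|\le Cd_j/p,\qquad \sum_jm_j\|T_{ij}\|\le1/s_1 .\tag{7}$$

*Proof.* Put $f_k=\|u_k\|$. By Cauchy–Schwarz, $f_k(Lf)_k\le u_k^\top(\mathbf Lu)_k$. Also $(Lf)_k\le0$ wherever $f_k=0$. So $f$ is subharmonic outside $U$, and connectedness gives the first claim.

Apply this to $u=TE_jx$ with $\|x\|=1$ and $U=\{j\}$ to get $\|T_{ij}\|\le\|T_{jj}\|$. For this $u$, the same calculation gives $(Lf)_k+s_1m_kf_k\le1_{\{k=j\}}$. The matrix $G'=(L+s_1\operatorname{diag}m)^{-1}$ is entrywise nonnegative and satisfies $s_1G'm=\mathbf 1$. Hence $\|T_{ij}\|\le G'_{ij}$, which proves the bound on the sum.

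Finally, $(s_1/s_2)\,G'\otimes I\preceq T\preceq G'\otimes I$. So $T_{jj}$ has condition number at most $s_2/s_1$, and $\|T_{jj}\|\le C\operatorname{tr}(\Sigma_jT_{jj})/p\le Cd_j/p$. ∎

## B Spectral Bounds and Deterministic Equivalents

### B.1 Conventions and normalization

We write $x\prec y$, or $x=O_\prec(y)$, if $\|x\|\le C(K\ell)^ky$ for an absolute $k$. By enlarging $C$ and $k_0$ in Theorem 2, every quantity below that is $O_\prec(p^{-1/2})$ can be assumed as small as needed. Every quantity that is $O_\prec(1)$ can be assumed at most $e^\ell$.

"With high probability" means with failure probability at most $e^{-\kappa\ell}$, where the absolute constant $\kappa$ can be made as large as we wish. Union bounds over samples and nodes are then free.

The data $\omega=(g_a,z_a)_a$ form a standard Gaussian vector. For a coordinate $\omega_\beta$, put $\partial_\beta^*=\omega_\beta-\partial_\beta$. For polynomial or Lipschitz $f,f'$, Gaussian integration by parts gives

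$$\mathbb E\,\partial_\beta^*f=0,\qquad \mathbb E\big[\partial_\beta^*f\;\partial_{\beta'}^*f'\big]=1_{\{\beta=\beta'\}}\mathbb E[ff']+\mathbb E\big[\partial_{\beta'}f\;\partial_\beta f'\big].\tag{8}$$

We write $\nabla_a$ for the gradient in $g_a$, and $\nabla_a^*=g_a-\nabla_a$.

Some functions below are bounded and Lipschitz only on a high-probability event, with constants at most $e^{3\ell}$ times their natural scale. We extend each scalar coordinate to the whole space with the same bounds. The extension has the original gradient almost everywhere on the event. Gaussian concentration then applies on the event. Also, (8) holds for expectations restricted to the event, up to errors $e^{O(\ell)-\kappa\ell/2}$ times that scale. We absorb these errors without further mention.

For a sample $a$ at node $j$, write $d_a=d_j$ and define

$$F_a=d_a^{-1/2}T^{1/2}E_j\Sigma_j^{1/2},\qquad C_a=F_aF_a^\top,\qquad \tilde L=T^{1/2}\mathbf LT^{1/2},\qquad \tilde r_a=r_a/d_a .$$

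By (2) and (7),

$$\tilde L+\sum_aC_a=I,\qquad \tilde r_a+\operatorname{tr}C_a=1,\qquad \|C_a\|\le\nu:=C/p .\tag{9}$$

Let $Y$ have the columns $Y_a=F_ag_a$, and let

$$H=\begin{pmatrix}\tilde L&Y\\Y^\top&-\tilde r\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}R&P\\P^\top&-Q\end{pmatrix}.$$

The matrix $\hat J_{ab}=\operatorname{tr}(C_aC_b)$ is symmetric and nonnegative, with row sums at most one. Put $\psi=(I-J)^{-1}\mathbf 1$, so that $1\le\psi_i\le K$ and $J\psi=\psi-\mathbf 1$. The positive vector with entries $\psi_{j(a)}/d_a$ is mapped by $\hat J$ to at most $1-1/K$ times itself. Hence $\|\hat J\|\le1-1/K$, and

$$\|\hat J^t\mathbf 1\|_\infty\le\min\big(1,\sqrt{n_{\rm tot}}\,e^{-t/K}\big).$$

It follows that $\gamma=(I-\hat J)^{-1}\mathbf 1$ satisfies $1\le\gamma_a\le\Gamma:=CK\ell$.

For a positive vector $x$ indexed by the samples, define

$$Z(x)=\Big(\tilde L+\sum_bC_b/x_b\Big)^{-1},\qquad \Phi(x)_a=\tilde r_a+\operatorname{tr}\big(C_aZ(x)\big).$$

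The map $\Phi$ is monotone. It satisfies $\Phi(sx)\le s\Phi(x)$ for $s\ge1$, and the reverse inequality for $s\le1$. By (9) and a Neumann series,

$$\Phi(x)=\mathbf 1+\hat J(x-\mathbf 1)+O(\|x-\mathbf 1\|_\infty^2).$$

Since $\hat J\gamma=\gamma-\mathbf 1$, for $0<t\le t_0:=c/\Gamma^2$ the vectors $x^\pm=\mathbf 1\pm t\gamma$ have entries in $[\tfrac12,\tfrac32]$ and satisfy

$$\Phi(x^+)\le x^+-t/2,\qquad \Phi(x^-)\ge x^-+t/2 .\tag{10}$$

### B.2 The spectral bound

**Lemma 7.** *With high probability, $\|H^{-1}\|\prec1$.*

The proof is a Gaussian version of the creation and annihilation estimates behind the formula of Lehner (1999) for free operators. Bandeira et al. (2023) compare Gaussian and free spectra in general. We argue directly.

*Proof.* Take $t=t_0$, $\eta=t/50$ and $k=\lfloor\eta/\nu\rfloor$. Define

$$H_1=\tilde L+Y(\tilde r+\eta)^{-1}Y^\top,\qquad H_2=\tilde r+Y^\top(\tilde L+\eta)^{-1}Y .$$

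*Step 1: two near-isometries.* Let $u$ and $v$ be polynomials of degree at most $k$ in $(g_a)$, with values in $\mathbb R^{Np}$ and $\mathbb R^{n_{\rm tot}}$. Define

$$\mathsf Av=\sum_aF_a\nabla_a^*v_a,\qquad (\mathsf Bu)_a=\nabla_a^*\cdot(F_a^\top u).$$

Their $L^2$ adjoints lower the degree, and

$$Yv=\mathsf Av+\mathsf B^*v,\qquad Y^\top u=\mathsf A^*u+\mathsf Bu .$$

For a deterministic $Z\succeq0$ and $x>0$, identity (8) gives

$$\Big|\mathbb E\|\mathsf Av\|_Z^2-\sum_a\operatorname{tr}(C_aZ)\,\mathbb Ev_a^2\Big|\le\eta\|Z\|\,\mathbb E\|v\|^2,\tag{11}$$

$$\Big|\sum_a\frac{\mathbb E(\mathsf Bu)_a^2}{x_a}-\sum_a\frac{\mathbb E\,u^\top C_au}{x_a}\Big|\le\frac{\eta\,\mathbb E\|u\|^2}{\min_ax_a}.\tag{12}$$

Indeed, the difference in (11) is $\sum_{a,b}\mathbb E(\nabla_av_b)^\top F_a^\top ZF_b\nabla_bv_a$, which is at most $\nu\|Z\|\,\mathbb E\|\nabla v\|_F^2$ in absolute value. In (12), sample $a$ contributes at most $\nu\,\mathbb E\|\nabla_au\|_F^2/x_a$. The Hermite expansion gives $\mathbb E\|\nabla f\|^2\le k\,\mathbb Ef^2$ for degree at most $k$, and $k\nu\le\eta$.

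We also use the following inequality for positive definite $Z_1,Z_2$:

$$\|f_1+f_2\|^2_{(Z_1+Z_2)^{-1}}\le\|f_1\|^2_{Z_1^{-1}}+\|f_2\|^2_{Z_2^{-1}} .\tag{13}$$

*Step 2: the form $H_1$.* Let $Z=(1+t/8)Z(x^+)$, so $\|Z\|\le2$. Let $\Delta=\operatorname{diag}(x_a^+-\tilde r_a-\eta)$. By (10), $\operatorname{tr}(C_aZ)+2\eta\le\Delta_a$. So (11) gives $\mathbb E\|\mathsf Av\|_Z^2\le\mathbb E\|v\|_\Delta^2$. Taking $v=\Delta^{-1}\mathsf A^*u$ and using Cauchy–Schwarz,

$$\mathbb E\|\mathsf A^*u\|_{\Delta^{-1}}^2\le\mathbb E\|u\|_{Z^{-1}}^2 .$$

Apply (13) to $\mathsf Bu=Y^\top u-\mathsf A^*u$, with $Z_1=\tilde r+\eta$ and $Z_2=\Delta$. Then (12) gives

$$\mathbb E\,u^\top H_1u\ge\mathbb E\,u^\top\big(Z(x^+)^{-1}-Z^{-1}-\eta\big)u\ge\Big(\frac{2t}{27}-\eta\Big)\mathbb E\|u\|^2\ge2\eta\,\mathbb E\|u\|^2 .$$

*Step 3: the form $H_2$.* Let $W=\sum_aC_a/x_a^-+2\eta I$. By (12) and the same duality argument, $\mathbb E\|\mathsf B^*v\|^2_{W^{-1}}\le\sum_ax_a^-\,\mathbb Ev_a^2$. The matrix $Z'=(\tilde L+\eta+W)^{-1}$ satisfies $Z(x^-)-3\eta I\preceq Z'\preceq I$.

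Apply (13) to $\mathsf Av=Yv-\mathsf B^*v$, with $Z_1=\tilde L+\eta$ and $Z_2=W$. Then (11) and (10) give

$$\mathbb E\,v^\top H_2v\ge\sum_a\big(\Phi(x^-)_a-x_a^--4\eta\big)\mathbb Ev_a^2\ge2\eta\,\mathbb E\|v\|^2 .$$

*Step 4: from polynomials to eigenvalues.* By (11) and (12), the operators $\mathsf A,\mathsf B$ and their adjoints have norm at most $\sqrt2$ on polynomials of degree at most $k$. So for $i=1,2$, the compression of multiplication by $H_i$ to this space has spectrum in $[2\eta,\Lambda]$, where $\Lambda=9/\eta$.

Let $q=\lfloor k/2\rfloor$. The entries of $H_i$ have degree two, so the compression does not alter $(\Lambda-H_i)^qe$ for a constant vector $e$. Summing over an orthonormal basis gives $\mathbb E\operatorname{tr}(\Lambda-H_i)^{2q}\le n_{\rm tot}^2(\Lambda-2\eta)^{2q}$. By Markov's inequality,

$$\mathbb P\big(\lambda_{\min}(H_i)\le\eta\big)\le n_{\rm tot}^2\,e^{-2q\eta^2/9}\le n_{\rm tot}^2\,e^{-c\eta^3p}.$$

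Since $1/\eta\prec1$, both smallest eigenvalues exceed $\eta$ with high probability.

Suppose $(u,v)$ is an eigenvector of $H$ with eigenvalue $\lambda\in(0,\eta]$. Then $v=(\tilde r+\lambda)^{-1}Y^\top u$, so $u\ne0$ and $\lambda\|u\|^2\ge u^\top H_1u>\eta\|u\|^2$, a contradiction. For $\lambda\in[-\eta,0)$, eliminating $u$ gives the same contradiction with $H_2$. Since $H$ is almost surely invertible, $\|H^{-1}\|\le1/\eta$. ∎

### B.3 Deterministic equivalents

**Lemma 8.** *With high probability, $Q_{aa}=1+O_\prec(p^{-1/2})$ for all $a$.*

*Proof.* The map $g\mapsto Y$ is $\sqrt\nu$-Lipschitz in Frobenius norm. On the event of Lemma 7, the resolvent identity shows that $H^{-1}$ is $O_\prec(p^{-1/2})$-Lipschitz. So there are deterministic $q_a$ with $Q_{aa}=q_a+O_\prec(p^{-1/2})$ with high probability. We restrict expectations to these two events and put $\bar R=\mathbb ER$.

Let $P_a$ be column $a$ of $P$. The equation $HH^{-1}=I$ gives

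$$\tilde LR+\sum_aY_aP_a^\top=I,\qquad Y_a^\top P_a+\tilde r_aQ_{aa}=1,\qquad R=R\tilde LR+P\tilde rP^\top\succeq0 .$$

The Jacobian of $P_a$ in $g_a$ is $(Q_{aa}R-P_aP_a^\top)F_a$. Integration by parts therefore gives

$$\mathbb E\,Y_aP_a^\top=C_a\,\mathbb E\big(Q_{aa}R-P_aP_a^\top\big).$$

By (9), $\|\sum_a(Q_{aa}-q_a)C_a\|\prec p^{-1/2}$ and $P_a^\top C_aP_a\prec1/p$. Also $C_aP_aP_a^\top C_a\preceq(P_a^\top C_aP_a)C_a$, so

$$\Big\|\sum_aC_aP_aP_a^\top\Big\|\le\Big\|\sum_aC_aP_aP_a^\top C_a\Big\|^{1/2}\|P\|\prec p^{-1/2}.$$

We obtain

$$\Big(\tilde L+\sum_aq_aC_a\Big)\bar R=I+O_\prec(p^{-1/2}),\qquad q_a\big(\tilde r_a+\operatorname{tr}C_a\bar R\big)=1+O_\prec(p^{-1/2}).$$

The second equation shows that $x_a:=1/q_a$ is positive and $O_\prec(1)$. The first then gives $\bar R=Z(x)+O_\prec(p^{-1/2})$. Hence $|\Phi(x)_a/x_a-1|\le\varepsilon_0$ for all $a$, with $0<\varepsilon_0\prec p^{-1/2}$.

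Use (10) with $t=8\varepsilon_0$. Suppose $s=\max_ax_a/x_a^+>1$. At a maximizing index,

$$(1-\varepsilon_0)x_a\le\Phi(x)_a\le s\,\Phi(x^+)_a\le(1-t/3)x_a,$$

which is impossible. So $x\le x^+$, and symmetrically $x\ge x^-$. This gives $q_a=1+O_\prec(p^{-1/2})$. ∎

## C Test Error on an Arbitrary Network

### C.1 Stability at each node

For sources $f_a\in\mathbb R^p$ and $c_a\in\mathbb R$, consider the system

$$\mathbf Lu-Xv=\sum_a\frac{E_{j(a)}\Sigma_{j(a)}^{1/2}f_a}{d_a},\qquad X^\top u+rv=c .\tag{14}$$

In normalized form it reads

$$H\begin{pmatrix}T^{-1/2}u\\-(\sqrt{d_a}\,v_a)_a\end{pmatrix}=\begin{pmatrix}\sum_aF_af_a/\sqrt{d_a}\\(c_a/\sqrt{d_a})_a\end{pmatrix}.\tag{15}$$

**Lemma 9.** *On the event of Lemma 7, every solution of (14) satisfies*

$$\max_i\|u_i\|\prec p^{-1/2}\Big(\sum_a\big(\|f_a\|^2+c_a^2\big)\Big)^{1/2}.$$

*Proof.* Scale the sources so that the sum equals one. First suppose they are supported on the nodes of $U=\{j:D\le d_j<2D\}$. Since $\sum_aC_a\preceq I$, the right side of (15) has norm at most $D^{-1/2}$. For $j\in U$, (7) gives

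$$\|u_j\|\le\|T_{jj}\|^{1/2}\,\|T^{-1/2}u\|\prec p^{-1/2}.$$

At a node $k\notin U$,

$$u_k^\top(\mathbf Lu)_k=\sum_{j(a)=k}(x_a^\top u_k)v_a=-\sum_{j(a)=k}r_av_a^2\le0 .$$

Lemma 6 therefore extends the bound to every node. A general source is a sum of $O(\ell)$ such pieces. ∎

### C.2 Proof of Theorem 2

Put $h=\hat w-w^*$ and $\bar h=\bar w-w^*=-T\mathbf Lw^*$. By (1),

$$\mathbf Lh-Xv=-\mathbf Lw^*,\qquad X^\top h+rv=\xi .\tag{16}$$

Define the scaled residuals $e_a=d_av_a$, and let $M=\max_j(\sigma_j^2+\mathcal E_j)^{1/2}$. If $\tau=0$, then $\xi=0$ and $\mathbf Lw^*=0$, so $h=\bar h=0$ and there is nothing to prove. Otherwise, let $\mu$ be the larger of $\sqrt\tau$ and a median of $M$.

*Step 1: residuals.* Fix a sample $a$ at node $j$. Let $h^{(a)}$ solve (16) with sample $a$ deleted and all other $r_b$ unchanged. By independence,

$$\xi_a-x_a^\top h_j^{(a)}=\zeta_as_a,\qquad s_a=\big(\sigma_j^2+\|\Sigma_j^{1/2}h_j^{(a)}\|^2\big)^{1/2},$$

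where $\zeta_a$ is standard normal. If $s_a=0$, we take $\zeta_a=z_a$.

Extend the reduced solution by $v_a=0$ and subtract it from the full solution. The difference solves (14) with the single source $c_a=\zeta_as_a$. By (15) and Lemma 9,

$$e_a=Q_{aa}\zeta_as_a,\qquad \|h_j-h_j^{(a)}\|\prec p^{-1/2}|\zeta_a|s_a .$$

Let $\mathcal A$ be the high-probability event on which Lemmas 7 and 8 hold and $\max_a|\zeta_a|\le C\sqrt\ell$. On $\mathcal A$,

$$e_a=\zeta_a\,(\sigma_j^2+\mathcal E_j)^{1/2}\big(1+O_\prec(p^{-1/2})\big),\qquad \max_a|e_a|\prec M .\tag{17}$$

*Step 2: concentration.* Let $\omega,\omega'\in\mathcal A$. Subtracting the two copies of (16) shows that $(h-h',v-v')$ solves (14) with

$$f_a=e_a'(g_a-g_a'),\qquad c_a=\xi_a-\xi_a'-(g_a-g_a')^\top\Sigma_{j(a)}^{1/2}h'_{j(a)} .$$

By Lemma 9 and (17),

$$\max_i\|h_i-h_i'\|\prec p^{-1/2}M(\omega')\,\|\omega-\omega'\| .\tag{18}$$

The set $\mathcal A\cap\{M\le\mu\}$ has probability at least $1/3$. By Gaussian concentration, $\omega$ lies within distance $C\sqrt\ell$ of it with high probability. Then (18) gives $M\le2\mu$. We add this condition to $\mathcal A$.

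Each $h_i$ is now $O_\prec(\mu/\sqrt p)$-Lipschitz on $\mathcal A$. After shrinking $\mathcal A$ once more, there are deterministic $t_i,t_i'\ge0$ such that, on $\mathcal A$,

$$\sqrt{\mathcal E_i}=t_i+O_\prec(\mu/\sqrt p),\qquad \|\Sigma_i^{1/2}(h_i-\bar h_i)\|=t_i'+O_\prec(\mu/\sqrt p).\tag{19}$$

By (15), each $e_a$ is $O_\prec(\mu\sqrt{d_{\max}/d_{\min}})$-Lipschitz on $\mathcal A$. We extend it as in Appendix B.1.

*Step 3: a decomposition of $h_i$.* Differentiating (16) and using (15) gives, with $j=j(a)$,

$$\nabla_ae_b=-\sqrt{d_b/d_a}\;\beta_{ab},\qquad \beta_{ab}=e_aF_a^\top P_b+Q_{ab}\Sigma_j^{1/2}h_j .\tag{20}$$

On $\mathcal A$,

$$\sum_b\|\beta_{ab}\|^2\le2e_a^2\operatorname{tr}(C_aPP^\top)+2\|Q\|^2\mathcal E_j\prec\mu^2 .$$

By Lemma 8 and $\|F_a\|\le\sqrt\nu$, we also have

$$\nabla_ae_a=-\Sigma_j^{1/2}h_j+O_\prec(\mu/\sqrt p).$$

Insert $g_ae_a=\nabla_a^*e_a+\nabla_ae_a$ into the term $Xv$ of (16). The leading parts of the gradients sum to $-\operatorname{blockdiag}(m_j\Sigma_j)h$, which combines with $\mathbf Lh$ to form $T^{-1}h$.

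Fix $i$ and set $D_a=\Sigma_i^{1/2}T_{ij}\Sigma_j^{1/2}/d_j$ for $j=j(a)$. By (7) and the definition of $J$,

$$\sum_a\|D_a\|\le C,\qquad \max_a\|D_a\|\le C/p,\qquad \sum_{j(a)=j}\|D_a\|_F^2=J_{ij}.\tag{21}$$

In particular $\sum_jJ_{ij}\le p\sum_a\|D_a\|^2\le C$. Multiplying by $T$ and using the first bound in (21), we get on $\mathcal A$

$$\Sigma_i^{1/2}h_i=\Sigma_i^{1/2}\bar h_i+\Xi+O_\prec(\mu/\sqrt p),\qquad \Xi=\sum_aD_a\nabla_a^*e_a .\tag{22}$$

*Step 4: the second moment.* By (8), $\mathbb E\,\Xi=0$ and

$$\mathbb E\|\Xi\|^2=\sum_a\|D_a\|_F^2\,\mathbb Ee_a^2+\sum_{a,b}\mathbb E\,(D_a\nabla_ae_b)^\top(D_b\nabla_be_a).$$

In the double sum, the ratios of $d_a$ and $d_b$ from (20) cancel. By Cauchy–Schwarz and (21), its integrand on $\mathcal A$ is at most

$$\sum_a\|D_a\|^2\sum_b\|\beta_{ab}\|^2\prec\mu^2/p$$

in absolute value. By (17) and (19), $(\mathbb Ee_a^2)^{1/2}=(\sigma_j^2+t_j^2)^{1/2}+O_\prec(\mu/\sqrt p)$. Taking $L^2$ norms in (22) now gives

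$$t_i=\Big(b_i+\sum_jJ_{ij}(\sigma_j^2+t_j^2)\Big)^{1/2}+O_\prec(\mu/\sqrt p).\tag{23}$$

The same formula without $b_i$ holds for $t_i'$.

*Step 5: comparison with the prediction.* Let $u_i=|t_i-\bar{\mathcal E}_i^{1/2}|$. By (3), (23) and the triangle inequality,

$$u_i\le\Big(\sum_jJ_{ij}u_j^2\Big)^{1/2}+\varepsilon_1\mu,\qquad \varepsilon_1\prec p^{-1/2}.$$

Let $s=\max_iu_i/\sqrt{\psi_i}$. Since $J\psi=\psi-\mathbf 1$, a maximizing index satisfies $s\sqrt{\psi_i}\le s\sqrt{\psi_i-1}+\varepsilon_1\mu$. Hence $s\le2\sqrt K\varepsilon_1\mu$, and so $u_i\le2K\varepsilon_1\mu$ for all $i$. Substituting this into the formula for $t_i'$ gives

$$t_i'=(\bar{\mathcal E}_i-b_i)^{1/2}+O_\prec(\mu/\sqrt p).$$

Finally, on $\mathcal A$ we have $M\le\sqrt\tau+O_\prec(\mu/\sqrt p)\le\sqrt\tau+\mu/2$. The same bound holds for the median, so $\mu\le2\sqrt\tau$. Together with (19), this proves both claims. ∎

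## D Homogeneous and Heterogeneous Cases

*Proof of (4).* We have $G_{jj}\ge1/(m_j+\deg_j)$ and $m_jG_{jj}\le n_j/p$. Hence

$$\deg_j\,G_{jj}\ge1-n_j/p\ge1/p .\tag{24}$$

Effective resistances are at most $N/A_{\min}$. The triangle inequality for the norm defined by $G$ then gives $\sqrt{G_{ii}}\le\sqrt{G_{jj}}+\sqrt{N/A_{\min}}$. So $G_{ii}/G_{jj}\le4pN^2A_{\max}/A_{\min}$. Since $d_i=2\alpha n_i+pG_{ii}$, the bound follows. ∎

### D.1 Homogeneous case

*Proof of Theorem 3. Part 1.* Here $b=0$, $\max_i\bar{\mathcal E}_i=\sigma^2(K-1)$ and $\tau=\sigma^2K$. For $K_\infty<\infty$, apply Theorem 2 and (4).

Let $K_\infty=\infty$. Given $X$, and for $\alpha>0$, the vector $h$ is centered Gaussian with covariance

$$\sigma^2(XX^\top+2\alpha n\mathbf L)^{-1}XX^\top(XX^\top+2\alpha n\mathbf L)^{-1}.$$

The matrices $XX^\top$ and $\mathbf L$ are simultaneously diagonalizable by congruence. So this covariance is nonincreasing in $\alpha\in[0,\infty]$, where $\alpha=\infty$ denotes pooled least squares. Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Thus $\max_i\mathcal E_i$ is stochastically largest at $\alpha=0$.

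On a fixed graph, as $\alpha\to\infty$, we have $m_j\le1/(2\alpha)\to0$ and $G_{ij}=(1+o(1))/\sum_km_k$. Hence $d_i/d_j\to1$, $S_{ij}\to1/N$ and $K(\alpha)\to Nn/(Nn-p)$.

Fix $B>1$. For large $p$ we have $K(0)>B$, so by continuity one of two cases occurs.

- Some $\alpha$ has $K(\alpha)=B$. At this $\alpha$, Theorem 2 gives $\max_i\mathcal E_i=\sigma^2(B-1)+o_{\mathbb P}(1)$.
- We have $Nn-p\le p/(B-1)$. The pooled error has the law $\sigma^2\chi_p^2/\chi^2_{Nn-p+1}$, so it is at least $\sigma^2(B-1)-o_{\mathbb P}(1)$.

In either case the lower bound passes to $\alpha=0$. Since $B$ is arbitrary, the error diverges in probability.

*Part 2.* The first pair of bounds follows from the Neumann series.

By the matrix-forest theorem, the forest has partition function $\det(L+\operatorname{diag}m)$. Differentiating its logarithm in the variables $\log m_i$ gives

$$\mathbb E\,\mathcal R_U=\sum_{i\in U}S_{ii}=\frac{n|U|}p,\qquad \operatorname{Var}\mathcal R_U=\frac np\Big(|U|-\sum_{i,j\in U}J^\circ_{ij}\Big),$$

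where $J^\circ_{ij}=J_{ij}d_j/d_i=(p/n)m_im_jG_{ij}^2$. This matrix is symmetric and similar to $J$, and it is substochastic by (6).

For a symmetric substochastic matrix with escape constant $\phi=\min_U\big(1-|U|^{-1}\sum_{i,j\in U}J^\circ_{ij}\big)$, Cheeger's inequality with killing (Lawler and Sokal, 1988) states that $\phi^2/2\le1-\rho(J^\circ)\le\phi$.

Since $J\psi\le(1-1/K)\psi$, we have $K\ge1/(1-\rho(J))\ge1/\phi$. In the other direction, $\theta\le1$ and the similarity give $\|J^t\mathbf 1\|_\infty\le\min\big(1,e^\ell\rho(J)^t\big)$. Summing over $t$ yields $K\le C\ell/\phi^2$.

*Part 3.* By Part 2, $K\to1$ if and only if $\theta\to0$. Apply Part 1 along subsequences on which $K$ converges in $[1,\infty]$. ∎

*Proof of Corollary 4.* We use a level-set argument of the kind in Benjamini and Kozma (2005). Constants depend on $\iota$, $D$ and the degree bound.

Fix $i$, let $u_j=G_{ij}$, and order its values as $u_{(1)}\ge u_{(2)}\ge\cdots$. We have $(Lu)_j\le1_{\{j=i\}}$ and $\sum_jm_ju_j=1$. For $k\le N/4$, put

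$$\Delta=u_{(k)}-u_{(2k)},\qquad f=\min\big((u-u_{(2k)})_+,\Delta\big).$$

Then $f^\top Lf\le f^\top Lu\le\Delta$. The coarea formula gives

$$\sum_{\rm edges}|f_j-f_{j'}|\ge\iota k^{1-1/D}\Delta,$$

and only $O(k)$ terms in this sum are nonzero. Cauchy–Schwarz yields $\Delta\le Ck^{2/D-1}$.

For $k>N/4$, the identity $\sum_jm_ju_j=1$ gives $u_{(k)}\le4d_{\max}/(Nn)$. Summing over dyadic scales, we get for all $k$

$$u_{(k)}\le Ck^{2/D-1}+\frac{4d_{\max}}{Nn}.$$

Taking $k=1$ and using $Nn\ge8p$ gives $d_{\max}\le4\alpha n+Cp$. By (24), $d_{\min}\ge2\alpha n+cp$. So at the node $j$ of rank $k$,

$$J_{ij}=S_{ij}\frac{pu_j}{d_j}\le CS_{ij}\Big(k^{2/D-1}+\frac p{Nn}\Big).$$

Sum this over $j$, using $S_{ij}\le n/p$ for ranks up to $p/n$ and $\sum_jS_{ij}=1$ for the rest. This proves the bound on $\theta$. The last claim follows from $K\le1/(1-\theta)$ and Theorem 2. ∎

### D.2 Heterogeneous case

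*Proof of Theorem 5.* Let $\Pi_{ij}=A_{ij}/\deg_i$. The equation defining $\bar w$ can be written as

$$\bar w_i-(\Pi\bar w)_i=\frac{m_i}{m_i+\deg_i}\big(w_i^*-(\Pi\bar w)_i\big).$$

The coefficient is at most $S_{ii}\le n/p$. By (5), $(\Pi\bar w)_i$ lies in the convex hull of the true models. So one step of the lazy walk $\Pi_0=(I+\Pi)/2$ changes each block of $\bar w$ by at most $n\operatorname{osc}(w^*)/(2p)$.

Since $\Pi_0$ is stochastic, $t$ steps change each block by at most $t$ times this amount. For $t=t_{\rm mix}$ we also have $\operatorname{osc}(\Pi_0^t\bar w)\le\operatorname{osc}(\bar w)/2$. Therefore

$$\operatorname{osc}(\bar w)\le\frac{n\,t_{\rm mix}}p\operatorname{osc}(w^*)+\frac12\operatorname{osc}(\bar w),$$

which is the first claim.

On expanders $t_{\rm mix}=O(\log N)$, so $\operatorname{osc}(\bar w)\to0$. Corollary 4 gives $\theta\to0$ uniformly in $\alpha$. Hence $K\to1$,

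$$\tau\le K\big(\sigma^2+\operatorname{osc}(w^*)^2\big)=O(1),\qquad \bar{\mathcal E}_i-b_i\le\theta\tau\to0 .$$

The second estimate of Theorem 2 gives $\max_i\|\hat w_i-\bar w_i\|\to0$ in probability. So $\operatorname{osc}(\hat w)\to0$ in probability. ∎
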